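# Second-order variogram approximation for intrinsic Whittle–Matérn fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic Whittle–Matérn fields are specified by their variograms and fitted through sparse finite element approximations. Bolin, Braunsteins, Engelke and Huser (2025) state that the variogram of their approximation converges in $L_2$ at the rate $\min\{2\alpha+2\beta-d/2-\varepsilon,2\}$ in the mesh width $\delta$. We show that the error is in fact of the exact order of the variogram at lag $\delta$, and that no piecewise linear random field attains the stated rate when $\alpha+\beta\le 1+d/2$. We then construct, on the same mesh, a sum of $O(\log^2(1/\delta))$ variance-normalized Gaussian Markov random fields that improves on the stated bound. Its error bound has no rational term and no $\varepsilon$, apart from a factor $\sqrt{\log(1/\delta)}$ at one value of $\alpha+\beta$. Its root mean square relative error at lag $h$ is $O((\delta/h)^2)$ for every smoothness, uniformly in the range parameter and the size of the domain. All results hold in every dimension and include mass lumping.

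## 1. Introduction

Intrinsic Gaussian fields serve as priors in spatial statistics and as building blocks of Brown–Resnick models for extremes. In both roles they enter only through their variograms, so an approximation should be judged by its variogram error. This raises three difficulties: (1) the variogram involves marginal variances, which $L_2$ estimates for covariance functions do not control; (2) sparse implementations use a lumped mass matrix; and (3) the variance of the field may grow without bound with the size of the domain.

For proper fields, Lindgren et al. (2011) obtained Gaussian Markov random field (GMRF) approximations by applying the finite element method (FEM) to a stochastic partial differential equation (SPDE). Rational approximations extend this to general smoothness (Bolin and Kirchner, 2020; Bolin et al., 2024). Covariance errors of Galerkin approximations were studied by Cox and Kirchner (2020). Almeida-Sousa et al. (2026) showed for $d\le3$ that mass lumping preserves the $L_2$ covariance rate up to an arbitrarily small loss. Quantities that involve the trace of the covariance are known to behave differently; see the weak error bounds of Bolin et al. (2018) and the trace comparison of Jakobsson et al. (2026).

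Bolin et al. (2025) introduced the intrinsic Whittle–Matérn fields, which solve
$$(-\Delta)^{\beta/2}(\kappa^2-\Delta)^{\alpha/2}(\tau u)=\mathcal W \tag{1}$$
with Neumann conditions on a convex polytope $\mathcal D\subset\mathbb R^d$, where $\mathcal W$ is white noise. They combine the FEM with two rational approximations of orders $m$ and $\tilde m$. Their Theorem 3.1 states that the resulting variogram satisfies
$$\|\gamma-\gamma_{\delta,m,\tilde m}\|_{L_2(\mathcal D\times\mathcal D)}\le c\,\delta^{\min\{r_0-\varepsilon,2\}}+c\,\delta^{-d/2}(\eta+\tilde\eta),\qquad r_0=2\alpha+2\beta-d/2. \tag{2}$$
Here $\eta=1_{\alpha\notin\mathbb Z}\,e^{-2\pi\sqrt{\{\alpha\}m}}$, $\tilde\eta=1_{\beta\notin\mathbb Z}\,e^{-2\pi\sqrt{\{\beta\}\tilde m}}$, and braces denote fractional parts. If both exponents are fractional, their calibration uses on the order of $\log^4(1/\delta)$ GMRFs.

In this paper, we correct and improve (2). Put $\nu=\alpha+\beta-d/2$. The exact order of the FEM error is $\delta^{2\nu}$ for $\nu<1$, $\delta^2\log(1/\delta)$ for $\nu=1$, and $\delta^2$ for $\nu>1$ (Theorem 3.2). Thus (2) fails for $\nu\le1$, and no other distribution of the finite element weights can repair it (Theorem 3.3). Our main result, Theorem 4.3, overcomes this obstacle. We split the field into GMRFs of different ranges and correct the variance of each one separately. This gives the rate $\min\{r_0,2\}$ with $O(\log^2(1/\delta))$ GMRFs. It also gives second-order convergence at every fixed lag, however rough the field is.

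Normalizing each level of a multiresolution model is an idea of Nychka et al. (2015), and Finley et al. (2009) use a related variance correction for low-rank models. Gauss rules on geometric partitions were used for fractional powers by Bonito and Pasciak (2015). To our knowledge, it has not been shown before that normalization raises the order of convergence. The proofs use exponential weights (Davies, 1989), contour integrals of resolvent errors (Thomée, 2006), and an iteration across scales in the spirit of Avellaneda and Lin (1987).

Section 2 describes the model. Section 3 analyzes the existing approximation, Section 4 presents the new one, and Section 5 concludes. Proofs are collected in four appendices.

## 2. Intrinsic Whittle–Matérn fields

### 2.1. Setting

Let $\mathcal D\subset\mathbb R^d$, $d\ge1$, be an open, bounded, convex polytope. Let $\alpha\in\mathbb R$, $\beta\ge0$, $\kappa>0$, and assume $\nu>0$. We take $\tau=1$ and $\operatorname{diam}\mathcal D=1$; Remark 2.3 explains why this is no restriction. We write $\|\cdot\|$ for the $L_2$ norm on $\mathcal D$ or $\mathcal D\times\mathcal D$.

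Constants in $\lesssim$ and $\asymp$, and those denoted by $c,C$, may depend on $\mathcal D,\alpha,\beta$, the integer $n$ below and the mesh regularity constants. They depend on $\kappa$ only where a subscript says so. The mesh width $\delta$ is always smaller than a constant that is independent of $\kappa$.

Let $L=-\Delta$ be the Neumann Laplacian, with orthonormal eigenfunctions $e_j$ and eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. The solution of (1) with zero spatial mean has covariance
$$\varrho(s,y)=\sum_{j\ge2}f(\lambda_j)e_j(s)e_j(y),\qquad f(\lambda)=\lambda^{-\beta}(\kappa^2+\lambda)^{-\alpha}.$$
For each fixed $\theta>0$ we have $f(\theta\lambda)\asymp f(\lambda)$.

Fix an integer $n>\max\{\alpha+\beta,\,1+d/2\}$. If $\alpha<0$, require also $n>\beta+1$. The field is then a mixture of Whittle–Matérn fields of integer order $n$.

**Lemma 2.1.** *There is a positive, absolutely continuous measure $\mu$ such that*
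$$f(\lambda)=\int_0^\infty(x+\lambda)^{-n}\mu(dx),\qquad\lambda>0. \tag{3}$$

The proof, which is constructive, is in Appendix A.

### 2.2. Variogram

The variogram is $\gamma(s,y)=\varrho(s,s)+\varrho(y,y)-2\varrho(s,y)$. We measure its size at lag $h\in(0,1]$ by
$$\gamma_*(h)=\sum_{j\ge0}\min\{1,4^jh^2\}\,\sigma_j,\qquad \sigma_j=2^{jd}f(4^j).$$
Up to constants, this is the spectral integral for the stationary variogram (Bolin et al., 2025, Proposition 2.6) with the frequencies below one removed. Since $\sigma_j\asymp_\kappa4^{-j\nu}$,
$$\gamma_*(h)\asymp_\kappa\begin{cases}h^{2\nu},&\nu<1,\\ h^2\log(2/h),&\nu=1,\\ h^2,&\nu>1.\end{cases} \tag{4}$$

**Lemma 2.2.** *Let $\hat u$ be a centered measurable field with bounded variance and variogram $\hat\gamma$. Let $\hat\varrho$ be its covariance after subtraction of its spatial mean. With $F=\varrho-\hat\varrho$ and $F^\circ(s)=F(s,s)$,*
$$\|\gamma-\hat\gamma\|^2=4\|F\|^2+2|\mathcal D|\,\|F^\circ\|^2+2\Big(\int_{\mathcal D}F^\circ\Big)^2. \tag{5}$$

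To see this, expand the square of $F^\circ(s)+F^\circ(y)-2F(s,y)$ and use that $F$ integrates to zero in each variable. The last step in the derivation of (2) bounds the left side of (5) by a multiple of $\|F\|^2$ alone. The two omitted terms turn out to dominate when $\nu\le1$.

**Remark 2.3.** On $\ell\mathcal D$, the variogram with parameters $(\kappa,\tau)$ at $(\ell s,\ell y)$ equals $\tau^{-2}\ell^{2\nu}$ times the variogram on $\mathcal D$ with parameters $(\ell\kappa,1)$ at $(s,y)$. Bounds that are uniform in $\kappa$ therefore hold, as root mean square bounds, on all dilates of $\mathcal D$. If $\beta<1+d/2$, the rescaled $\gamma_*$ is at most a constant times the stationary variogram, whatever the value of $\ell$.

## 3. Finite element and rational approximation

### 3.1. The exact order of convergence

Let $(\mathcal T_\delta)$ be a quasi-uniform family of conforming simplicial meshes, indexed by the mesh width. Let $V_\delta$ be spanned by the hat functions $\varphi_1,\dots,\varphi_N$, and put $q=\lfloor\log_2(1/\delta)\rfloor$. Let $\mathbf G$ be the stiffness matrix. Let $\mathbf C$ be either the consistent mass matrix or the lumped one, $\mathbf C=\operatorname{diag}(\int\varphi_i)$. All results cover both choices.

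Write $(\cdot,\cdot)_\delta$ for the inner product on $V_\delta$ with Gram matrix $\mathbf C$, and define $L_\delta$ by $(L_\delta v,w)_\delta=(\nabla v,\nabla w)$. Its eigenpairs $(\lambda_{j,\delta},e_{j,\delta})$ are ordered as above and orthonormal in $(\cdot,\cdot)_\delta$. The FEM variogram is
$$\gamma_\delta(s,y)=\sum_{j=2}^Nf(\lambda_{j,\delta})\{e_{j,\delta}(s)-e_{j,\delta}(y)\}^2.$$
To obtain $\gamma_{\delta,m,\tilde m}$, one replaces the factors $(\kappa^2+\lambda)^{-\{\alpha\}}$ and $\lambda^{-\{\beta\}}$ of $f$ by best uniform rational approximations of degrees $m$ and $\tilde m$. By Stahl (2003), their errors on the nonzero spectrum of $L_\delta$ are $O(\eta)$ and $O(\tilde\eta)$.

**Example 3.1.** Let $d=1$, $\alpha=0$, $\beta=1$, and let the mesh is uniform. Then $\gamma(s,y)=|s-y|$, and the FEM field is the linear interpolant of Brownian motion. If $s,y$ lie in different cells, at relative positions $\theta,\theta'\in[0,1]$, then
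$$\gamma(s,y)-\gamma_\delta(s,y)=\delta\{\theta(1-\theta)+\theta'(1-\theta')\}.$$
The error has order $\delta$, whereas (2) would give $\delta^{3/2-\varepsilon}$.

**Theorem 3.2.** *We have $\|\gamma-\gamma_\delta\|\lesssim\gamma_*(\delta)$. If $\kappa\delta\le1$, then*
$$\|\gamma-\gamma_\delta\|\asymp\gamma_*(\delta).$$
*Moreover, with $A_\delta(p)=\sum_{j=0}^q4^{j(p-\nu)}$,*
$$\sup_{s,y}|\gamma_\delta-\gamma_{\delta,m,\tilde m}|\lesssim_\kappa\eta A_\delta(\{\alpha\})+\tilde\eta A_\delta(\{\beta\})+\eta\tilde\eta A_\delta(\{\alpha\}+\{\beta\}). \tag{6}$$

See Appendix C for the proof. Since $A_\delta(p)$ is bounded for $p<\nu$, the first two terms of (6) do not grow under mesh refinement when $\nu\ge1$, unlike the rational terms in (2). For the model $d=2$, $\alpha=\beta=1$, which Bolin et al. (2025) fit to marine heat waves, the error has exact order $\delta^2\log(1/\delta)$.

### 3.2. A barrier for piecewise linear fields

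The variance of a piecewise linear field is a quadratic polynomial on each element, with Laplacian $2\mathbb E|\nabla\hat u|^2$. If the field is rough, its variance must therefore dip between the nodes. This limits every choice of weights.

**Theorem 3.3.** *The variogram $\hat\gamma$ of any centered, square-integrable random element of $V_\delta$ satisfies*
$$\|\gamma-\hat\gamma\|\gtrsim_\kappa\begin{cases}\delta^{(8\nu+2d)/(d+4)},&\nu<1,\\ \delta^2\log(1/\delta),&\nu=1,\\ \delta^2,&\nu>1.\end{cases}$$
*These orders are attained if $\nu\ge1$ or $d=1$.*

This is also proved in Appendix C. For $\nu<1$, the exponent equals $4r_0/(d+4)$ and is strictly smaller than $\min\{r_0,2\}$.

## 4. Variance-normalized approximation

### 4.1. Construction

For $x>0$, define
$$K_x(s,y)=x^{n-d/2}\sum_{j\ge1}(x+\lambda_j)^{-n}e_j(s)e_j(y),\qquad v_x(s)=K_x(s,s).$$
Define $K^\delta_x$ and $v^\delta_x$ in the same way from the discrete eigenpairs. Then $K_x^\delta$ is the covariance of the field $Z_x\in V_\delta$ whose weights are centered Gaussian with precision matrix
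$$x^{d/2-n}\,(x\mathbf C+\mathbf G)\{\mathbf C^{-1}(x\mathbf C+\mathbf G)\}^{n-1}.$$
This matrix is sparse when $\mathbf C$ is lumped.

We call a jointly measurable family $(\tilde v_x)_{x\ge1}$ *admissible* if
$$0\le\tilde v_x\lesssim1\quad\text{and}\quad\|\tilde v_x-v_x\|\lesssim\delta^2\quad\text{uniformly in }x\ge1.$$
The exact variances are admissible. On a box, the method of images gives them as sums of Matérn covariances. On a general polytope, a slightly finer auxiliary mesh suffices.

**Proposition 4.1.** *Let $\delta'=\delta/\log(1/\delta)$. There is an admissible family of the form $\tilde v_x(s)=v^{\delta'}_{x'}(s')$, where $1\le x'\lesssim\log^2(1/\delta)$ and $s'\in\mathcal D$ are obtained from $(x,s)$ by an explicit translation and dilation.*

The construction is in Appendix D. For given $n$, it does not depend on $\alpha$, $\beta$ or $\kappa$.

Let $I_0=[0,1]$ and $I_j=(4^{j-1},4^j]$ for $j\geq1$. On each of $I_0,\dots,I_q$ that has positive $\mu$-measure, take the $q$-point Gauss rule for $\mu$. List all nodes and weights as $x_i>0$ and $c_i>0$, and set
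$$w_i=c_ix_i^{d/2-n},\qquad \tilde V(s)=\int_{4^q}^\infty\tilde v_x(s)\,x^{d/2-n}\mu(dx).$$

**Definition 4.2.** With independent fields $Z_{x_i}$ and $Z_{4^q}$, the *normalized approximation* is
$$\hat u_\delta=\sum_{x_i<1}w_i^{1/2}Z_{x_i}+\sum_{x_i>1}\Big(\frac{w_i\tilde v_{x_i}}{v^\delta_{x_i}}\Big)^{1/2}Z_{x_i}+\Big(\frac{\tilde V}{v^\delta_{4^q}}\Big)^{1/2}Z_{4^q}.$$

There are $M\le q^2+q+1$ terms. The last one carries the variance of all scales that the mesh does not resolve. The normalizing factors only rescale the rows of the matrices that map weights to observation locations, so they change no sparsity pattern. They do take $\hat u_\delta$ outside $V_\delta$, which is why Theorem 3.3 does not apply. Adding a constant with a flat prior gives the intrinsic version.

### 4.2. Convergence

For $0<h\le1$, we measure the root mean square size of a function $G$ at lag $h$ by
$$\|G\|_{(h)}^2=h^{-d}\iint_{h/2<|s-y|\le h}G(s,y)^2\,ds\,dy.$$

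**Theorem 4.3.** *Let $\hat\gamma_\delta$ be the variogram of $\hat u_\delta$, built from any admissible family. Then, uniformly in $\kappa$,*
$$\|\gamma-\hat\gamma_\delta\|_{(h)}\lesssim(\delta/\bar h)^2\,\gamma_*(\bar h),\qquad\bar h=\max\{h,\delta\},\quad 0<h\le1. \tag{7}$$
*Consequently, with $r_0=2\alpha+2\beta-d/2$,*
$$\|\gamma-\hat\gamma_\delta\|\lesssim_\kappa\begin{cases}\delta^{r_0},&r_0<2,\\ \delta^2\sqrt{\log(1/\delta)},&r_0=2,\\ \delta^2,&r_0>2.\end{cases} \tag{8}$$

We prove this in Appendix D. By (7), the $L_2$ error over pairs separated by any fixed distance is $O(\delta^2)$ for all $\nu>0$.

**Remark 4.4.** The exponent $r_0$ in (8) cannot be increased. If a field has $P$ latent variables, its covariance operator has rank at most $P$. Then (5), the Eckart–Young theorem and Weyl's law $\lambda_j\asymp j^{2/d}$ give
$$\|\gamma-\hat\gamma\|\ge2\Big(\sum_{j>P+1}f(\lambda_j)^2\Big)^{1/2}\gtrsim_\kappa P^{-r_0/d}.$$
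Here $P=MN\lesssim\delta^{-d}\log^2(1/\delta)$. For $r_0\le2$, the normalized approximation is thus optimal up to logarithms among all models of its size.

## 5. Discussion

**Summary.** For $\nu\le1$, the variogram error of the standard approximation is dominated by its marginal variance. Correcting the variance scale by scale removes this contribution and keeps the precision matrices sparse.

**Limitations.** The normalized approximation uses $O(\log^2(1/\delta))$ GMRFs even when $\alpha$ and $\beta$ are integers, and it requires their variances at the observation locations. Our FEM bounds are averages over pairs of locations, and we make no claim of second-order convergence at individual points.

**Avenues for further work.** We do not know whether Theorem 3.3 is sharp when $d\ge2$ and $\nu<1$. It would also be useful to study how normalization affects likelihood estimates in Brown–Resnick models.

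## References

Almeida-Sousa, K. J. R., D. Bolin, and A. B. Simas (2026). Mass lumping and numerical quadrature for approximation of fractional elliptic differential equations driven by Gaussian white noise. arXiv:2608.08658.

Avellaneda, M. and F.-H. Lin (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* 40, 803–847.

Bolin, D., P. Braunsteins, S. Engelke, and R. Huser (2025). Intrinsic Whittle–Matérn fields and sparse spatial extremes. arXiv:2512.23395.

Bolin, D. and K. Kirchner (2020). The rational SPDE approach for Gaussian random fields with general smoothness. *J. Comput. Graph. Statist.* 29, 274–285.

Bolin, D., K. Kirchner, and M. Kovács (2018). Weak convergence of Galerkin approximations for fractional elliptic stochastic PDEs with spatial white noise. *BIT* 58, 881–906.

Bolin, D., A. B. Simas, and Z. Xiong (2024). Covariance-based rational approximations of fractional SPDEs for computationally efficient Bayesian inference. *J. Comput. Graph. Statist.* 33, 64–74.

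Bonito, A. and J. E. Pasciak (2015). Numerical approximation of fractional powers of elliptic operators. *Math. Comp.* 84, 2083–2110.

Cheeger, J., M. Gromov, and M. Taylor (1982). Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* 17, 15–53.

Cox, S. G. and K. Kirchner (2020). Regularity and convergence analysis in Sobolev and Hölder spaces for generalized Whittle–Matérn fields. *Numer. Math.* 146, 819–873.

Davies, E. B. (1989). *Heat Kernels and Spectral Theory*. Cambridge University Press.

Finley, A. O., H. Sang, S. Banerjee, and A. E. Gelfand (2009). Improving the performance of predictive process modeling for large datasets. *Comput. Statist. Data Anal.* 53, 2873–2884.

Jakobsson, S., A. Kozakevicius, and S. Larsson (2026). Weighted Laplace spaces for spectral measures and rational approximation. arXiv:2609.06243.

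Lindgren, F., H. Rue, and J. Lindström (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. *J. R. Stat. Soc. B* 73, 423–498.

Mitrea, M. (2001). Dirichlet integrals and Gaffney–Friedrichs inequalities in convex domains. *Forum Math.* 13, 531–567.

Nychka, D., S. Bandyopadhyay, D. Hammerling, F. Lindgren, and S. Sain (2015). A multiresolution Gaussian process model for the analysis of large spatial datasets. *J. Comput. Graph. Statist.* 24, 579–599.

Payne, L. E. and H. F. Weinberger (1960). An optimal Poincaré inequality for convex domains. *Arch. Rational Mech. Anal.* 5, 286–292.

Scott, L. R. and S. Zhang (1990). Finite element interpolation of nonsmooth functions satisfying boundary conditions. *Math. Comp.* 54, 483–493.

Stahl, H. (2003). Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.* 190, 241–306.

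Thomée, V. (2006). *Galerkin Finite Element Methods for Parabolic Problems* (2nd ed.). Springer.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

## Appendix A. Details on the mixture representation

*Proof of Lemma 2.1.* Let $X,Y,p,p'>0$ with $p<n$, and let $\Theta$ have the $\operatorname{Beta}(p,p')$ distribution. The classical beta integrals give
$$X^{-p}Y^{-p'}=\mathbb E\{\Theta X+(1-\Theta)Y\}^{-p-p'},\qquad X^{-p}=\frac1{\mathrm B(p,n-p)}\int_0^\infty\frac{x^{n-p-1}}{(X+x)^n}\,dx.$$
For $\alpha\ge0$, these two identities yield (3). The first is not needed if $\alpha\beta=0$.

For $\alpha<0$, write $f(\lambda)=\lambda^{-\alpha-\beta}(1+\kappa^2/\lambda)^{|\alpha|}$. Expand the integer part of the last power by the binomial theorem. For a fractional part $b\in(0,1)$, use the Stieltjes representation
$$(1+\kappa^2/\lambda)^b=1+\frac{\sin\pi b}\pi\int_0^{\kappa^2}\frac{(\kappa^2/x-1)^b}{\lambda+x}\,dx.$$
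Thus $f$ is a positive mixture of functions $\lambda^{-p}$ and $\lambda^{-p}(\lambda+x)^{-1}$ with $0<p\le\beta$. The two identities apply again because $n>\beta+1$. ∎

By (3), $f$ is decreasing and convex, and
$$\mu(I_j)\le(2\cdot4^j)^nf(4^j). \tag{9}$$
Writing $(x+\lambda)^{-n}$ as a gamma integral also gives a positive measure $\mu^*$ on $(0,\infty)$ with
$$f(\lambda)=\int_0^\infty e^{-t\lambda}\mu^*(dt),\qquad\text{so that}\qquad\mu^*((0,t])\le e\,f(1/t). \tag{10}$$

## Appendix B. Finite element details

### B.1. Preliminaries

Put $\mathfrak e(v,w)=(v,w)_\delta-(v,w)$. On each element $T$, this form vanishes if either argument is constant. Scaling therefore gives, for $v,w\in V_\delta$,
$$\|v\|_{\delta,T}\asymp\|v\|_T,\qquad|\mathfrak e_T(v,w)|\lesssim\delta^2\|\nabla v\|_T\|\nabla w\|_T. \tag{11}$$
We also use the inverse inequalities $\delta\|\nabla v\|_T+\delta^{d/2}\sup_T|v|\lesssim\|v\|_T$. Together with Poincaré's inequality, they place the nonzero spectrum of $L_\delta$ in $[c,C\delta^{-2}]$.

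Define $J:L_2(\mathcal D)\to V_\delta$ by $(Jg,w)_\delta=(g,w)$ for $w\in V_\delta$. Let $p_t$ be the kernel of $e^{-tL}$. The kernel of $e^{-tL_\delta}J$ is $p_t^\delta(s,y)=\sum_je^{-t\lambda_{j,\delta}}e_{j,\delta}(s)e_{j,\delta}(y)$. Both kernels integrate to one in each variable. We need three published results.

1. The Neumann heat kernel satisfies (Davies, 1989, Theorem 3.2.9)
$$0\le p_t(s,y)\lesssim(1+t^{-d/2})e^{-c|s-y|^2/t},\qquad t>0. \tag{12}$$
2. On a bounded convex domain, a vector field $X$ with vanishing normal trace satisfies $\|X\|_{H^1}\lesssim\|\operatorname{div}X\|+\|\operatorname{curl}X\|+\|X\|$ whenever the right side is finite (Mitrea, 2001). Here $\operatorname{curl}X=(\partial_iX_j-\partial_jX_i)_{i,j}$.
3. The interpolant $\Pi$ of Scott and Zhang (1990) satisfies $\|g-\Pi g\|_T+\delta\|\nabla(g-\Pi g)\|_T\lesssim\delta^k\|\nabla^kg\|_{S_T}$ for $k=1,2$, where $S_T$ is the union of the elements touching $T$.

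### B.2. Weighted semigroup estimates

Write $\ell_t=\max\{\sqrt t,\delta\}$.

**Lemma B.1.** *There is $a\in(0,1)$ with the following property. If $0<t\le1$ and $\log\omega$ is Lipschitz with constant $b\le a/\ell_t$, then for $v\in V_\delta$ and $g\in L_2(\mathcal D)$,*
$$\|\omega e^{-tL_\delta}v\|+\sqrt t\,\|\omega\nabla e^{-tL_\delta}v\|\lesssim\|\omega v\|, \tag{13}$$
$$\|\omega(e^{-tL}-e^{-tL_\delta}J)g\|\lesssim\delta^2t^{-1}\|\omega g\|, \tag{14}$$
$$\|\omega(e^{-tL}-e^{-tL_\delta})v\|\lesssim\delta t^{-1/2}\|\omega v\|\qquad(t\ge\delta^2). \tag{15}$$

*Proof.* Let $|\arg z|\le3\pi/4$ and $|z|\ge1/t$. With all pairings extended bilinearly to complex functions, put
$$\mathfrak a(v,w)=(\nabla v,\nabla w)+z(v,w),\qquad\mathfrak a_\delta=\mathfrak a+z\mathfrak e,\qquad|v|_\omega=\|\omega\nabla v\|+|z|^{1/2}\|\omega v\|.$$
Since $b\delta\le1$, the weight $\omega$ varies by a bounded factor on each $S_T$.

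For $v\in V_\delta$, let $w$ be the nodal interpolant of $\omega^2\bar v$, and let $\omega_T=\max_T\omega$. Comparing nodal values shows that on $T$,
$$w=\omega_T^2\bar v+\zeta,\qquad\|\zeta\|_T+\delta\|\nabla\zeta\|_T\lesssim b\delta\,\omega_T^2\|v\|_T. \tag{16}$$
As $b\le a|z|^{1/2}$ and $b\delta\le a$, we get $|w|_{1/\omega}\lesssim|v|_\omega$ and
$$\mathfrak a_\delta(v,w)=\sum_T\omega_T^2\big(\|\nabla v\|_T^2+z\|v\|_{\delta,T}^2\big)+O(a|v|_\omega^2).$$
In the sector, $|X+zY|\gtrsim X+|z|Y$ for $X,Y\ge0$. Hence, for small $a$,
$$|v|_\omega\lesssim\sup_{0\ne w\in V_\delta}|\mathfrak a_\delta(v,w)|/|w|_{1/\omega}. \tag{17}$$
Testing with $w=\omega^2\bar v$ gives the same inequality for $\mathfrak a$ on $H^1(\mathcal D)$.

Let $U=(z+L)^{-1}g$ and $U_\delta=(z+L_\delta)^{-1}Jg$. It follows that
$$|U|_\omega+|U_\delta|_\omega\lesssim|z|^{-1/2}\|\omega g\|. \tag{18}$$
Using also $(v-Jv,w)_\delta=\mathfrak e(v,w)$, (11) and the inverse inequality, we obtain
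$$|(z+L_\delta)^{-1}v|_\omega\lesssim|z|^{-1/2}\|\omega v\|,\qquad|(z+L_\delta)^{-1}(v-Jv)|_\omega\lesssim\delta\|\omega v\|. \tag{19}$$

The field $\omega\nabla U$ has vanishing normal trace. Its divergence is $\omega(zU-g)+\nabla\omega\cdot\nabla U$ and its curl is $\nabla\omega\wedge\nabla U$. Since $1+b\lesssim|z|^{1/2}$, Mitrea's inequality and (18) give $\|\omega\nabla^2U\|\lesssim\|\omega g\|$. We claim that
$$|U-U_\delta|_\omega\lesssim\delta\|\omega g\|. \tag{20}$$
If $|z|\delta^2\ge1$, this follows from (18). Otherwise $|U-\Pi U|_\omega\lesssim\delta\|\omega g\|$, and for $w\in V_\delta$,
$$|\mathfrak a_\delta(U_\delta-\Pi U,w)|=|\mathfrak a(U-\Pi U,w)-z\mathfrak e(\Pi U,w)|\lesssim(\delta+|z|^{1/2}\delta^2)\|\omega g\|\,|w|_{1/\omega}.$$
So (17) proves (20).

Now let $U',U'_\delta$ correspond to a second right-hand side $g'$. Then
$$(U-U_\delta,g')=\mathfrak a(U-U_\delta,U'-U_\delta')+z\mathfrak e(U_\delta,U'_\delta).$$
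Apply (11), (18) and (20) with the weights $\omega$ and $1/\omega$. Both terms are $O(\delta^2\|\omega g\|\|g'/\omega\|)$, and so
$$\|\omega(U-U_\delta)\|\lesssim\delta^2\|\omega g\|. \tag{21}$$

Finally, $e^{-tL}=(2\pi i)^{-1}\int_\Gamma e^{tz}(z+L)^{-1}dz$, and likewise for $L_\delta$, where $\Gamma$ is the boundary of the region of $z$ considered above. Since $\int_\Gamma|e^{tz}||z|^{-p}|dz|\lesssim t^{p-1}$ for $p=0,\frac12,1$, the bounds (19) and (21) give (13)–(15). ∎

### B.3. Kernel estimates

Put $W_t(s,y)=\exp(a|s-y|/\ell_t)$. This weight is nonincreasing in $t$ and satisfies $W_t(s,y)\le W_t(s,y')W_t(y',y)$.

**Lemma B.2.** *For $0<t\le1$ and $s\in\mathcal D$,*
$$\|W_t(s,\cdot)p_t^\delta(s,\cdot)\|+\ell_t\|W_t(s,\cdot)\nabla p_t^\delta(s,\cdot)\|\lesssim\ell_t^{-d/2}. \tag{22}$$

*Proof.* Fix $s$ and write $[g]_t=\ell_t^{-d/2}\|g/W_t(s,\cdot)\|$. We first show that
$$|(e^{-tL_\delta}v)(s)|\lesssim[v]_t,\qquad v\in V_\delta. \tag{23}$$
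For $t\le2\delta^2$, this follows from the inverse inequality and (13).

Otherwise, put $t_k=2^{-k}t$ and choose $k_*$ with $\delta^2\le t_{k_*}<2\delta^2$. Let $v_k=e^{-(t-t_k)L_\delta}v$, $g_0=v$, and $g_k=(e^{-t_kL_\delta}-e^{-t_kL})v_{k-1}$. By induction and (15), for $1\le k\le k_*$,
$$v_k=\sum_{j=0}^ke^{-(t_j-t_k)L}g_j,\qquad[g_k]_{t_k}\lesssim\delta t_k^{-1/2}[v_{k-1}]_{t_{k-1}}.$$
For $j<k$ we have $t_j/2\le t_j-t_k\le t_j$. Thus (12) and the Cauchy–Schwarz inequality give $|e^{-(t_j-t_k)L}g_j|\lesssim W_{t_j}(s,\cdot)[g_j]_{t_j}$. Also $[W_{t_j}(s,\cdot)]_{t_k}\lesssim1$, because $t_k\le t_j/2$. Hence
$$[v_k]_{t_k}\lesssim[v]_t+\sum_{j=1}^k\delta t_j^{-1/2}[v_{j-1}]_{t_{j-1}}.$$
Since $\sum_{j\le k_*}\delta t_j^{-1/2}\lesssim1$, the discrete Gronwall inequality gives $[v_{k_*}]_{t_{k_*}}\lesssim[v]_t$. The first case, applied to $v_{k_*}$ at time $t_{k_*}$, now proves (23).

The left side of (23) equals $|(p,v)_\delta|$ with $p=p_t^\delta(s,\cdot)$. Let $W=W_t(s,\cdot)$, and take $v$ to be the nodal interpolant of $W^2p$. By (16) and the smallness of $a$, we have $(p,v)_\delta\gtrsim\|Wp\|^2$ and $\|v/W\|\lesssim\|Wp\|$. This bounds the first term of (22). For the second, use the inverse inequality if $t\le2\delta^2$. Otherwise apply (13) to $p=e^{-tL_\delta/2}p^\delta_{t/2}(s,\cdot)$. ∎

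We record three consequences. First, $p_t^\delta(s,y)=(p^\delta_{t/2}(s,\cdot),p^\delta_{t/2}(y,\cdot))_\delta$, so (22) gives
$$|p_t^\delta(s,y)|\lesssim(1+t^{-d/2})/W_t(s,y). \tag{24}$$
This extends to $t>1$ because $p_t^\delta$ is positive semidefinite and its diagonal decreases in $t$. Second, taking $t=1/\Lambda$ in (12) and (24),
$$\sum_{\lambda_j\le\Lambda}e_j(s)^2+\sum_{\lambda_{j,\delta}\le\Lambda}e_{j,\delta}(s)^2\lesssim\Lambda^{d/2},\qquad\Lambda\ge1. \tag{25}$$
In particular, the series for $\varrho$ and $K_x$ converge uniformly, and $\gamma\lesssim\gamma_*(1)$. Third, by (22) the integral of $|p^\delta_{t/2}(s,\cdot)|$ outside the ball $B(s,C\ell_t)$ is at most $1/2$ for large $C$. Its integral over the ball is then at least $1/2$, and Cauchy–Schwarz gives
$$p_t^\delta(s,s)\gtrsim\|p^\delta_{t/2}(s,\cdot)\|^2\gtrsim\ell_t^{-d},\qquad t\le1. \tag{26}$$

The next estimate controls the error on and off the diagonal at the same time.

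**Proposition B.3.** *Let $E_t=p_t-p_t^\delta$. For every $t>0$ there is $b_t\ge0$ such that, for all $s,y$,*
$$|E_t(s,y)|\le t^{-d/2}e^{-ct}\,\frac{b_t(s)+b_t(y)}{W_t(s,y)},\qquad\|b_t\|\lesssim\min\{1,\delta^2/t\}.$$

*Proof.* For $t\le4\delta^2$, a constant $b_t$ works by (12) and (24). For larger $t$ we use the identity
$$E_{2\theta}(s,y)=\big(p_\theta(s,\cdot),E_\theta(y,\cdot)\big)+\big(E_\theta(s,\cdot),p^\delta_\theta(y,\cdot)\big)-\mathfrak e\big(p_\theta^\delta(s,\cdot),p_\theta^\delta(y,\cdot)\big). \tag{27}$$

Let $4\delta^2<t\le1$ and $\theta\in\{t/4,t/2\}$. By (11) and (22), the last term of (27) is $O(\delta^2t^{-1-d/2}/W_t(s,y))$.

First take $\theta=t/4$. For fixed $s$, apply (14) to the first term as a function of $y$, with $g=p_\theta(s,\cdot)$ and $\omega=W_t(s,\cdot)$. Treat the second term in the same way for fixed $y$. By (12) and (22), $\|\omega g\|\lesssim t^{-d/4}$ in both cases. Integrating over the remaining variable gives
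$$\|W_tE_{t/2}\|_{L_2(\mathcal D\times\mathcal D)}\lesssim\delta^2t^{-1-d/4}.$$
Next take $\theta=t/2$ and apply the weighted Cauchy–Schwarz inequality to the first two terms of (27). This proves the claim with
$$b_t(s)=C\big(t^{d/4}\|W_t(s,\cdot)E_{t/2}(s,\cdot)\|+\delta^2/t\big).$$

For $t>1$, note that (27) is unchanged if we subtract $|\mathcal D|^{-1}$ from $p_\theta$ and $p_\theta^\delta$. The spectral gaps, together with (12) and (22) at time $1/2$, then give
$$|E_{2\theta}(s,y)|\le Ce^{-c\theta}\big(\|E_\theta(s,\cdot)\|+\|E_\theta(y,\cdot)\|+\delta^2\big),\qquad\theta\ge1/2.$$
Thus $\|E_{2\theta}\|\le Ce^{-c\theta}(\|E_\theta\|+\delta^2)$. We already know that $\|E_\theta\|\lesssim\delta^2$ for $\theta\in[1/2,1]$. Under repeated doubling, the factor $Ce^{-c\theta}$ exceeds $1/2$ only a bounded number of times. Hence $\|E_\theta\|\lesssim\delta^2$ for all $\theta\ge1/2$. The last display proves the claim, after decreasing $c$ to absorb powers of $t$. ∎

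**Lemma B.4.** *Put $\pi_x(s,y)=(1+\sqrt x\,|s-y|)^{-2}$. Then $0\le K_x\lesssim\pi_x$ for $x\ge1$. For $1\le x\le\delta^{-2}$ we have $|K_x^\delta|\lesssim\pi_x$, $v_x^\delta\asymp1$, and*
$$|K_x-K_x^\delta|(s,y)\le\pi_x(s,y)\{B_x(s)+B_x(y)\},\qquad\|B_x\|\lesssim x\delta^2.$$
*For $0<x<1$, we have $x^{d/2-n}|K_x-K_x^\delta|(s,y)\le B_0(s)+B_0(y)$ with $\|B_0\|\lesssim\delta^2$.*

*Proof.* We have
$$K_x=\frac{x^{-d/2}}{(n-1)!}\int_0^\infty\theta^{n-1}e^{-\theta}p_{\theta/x}\,d\theta,$$
and likewise for $K_x^\delta$. The Gaussian factor in (12) at $t=\theta/x$ is $O((1+\theta)\pi_x)$. The same holds for $1/W_{\theta/x}$ when $x\le\delta^{-2}$. Insert (12), (24) and Proposition B.3, and take
$$B_x=C\int_0^\infty\theta^{n-1-d/2}(1+\theta)e^{-\theta}b_{\theta/x}\,d\theta,\qquad B_0=\int_0^\infty t^{n-1-d/2}e^{-ct}b_t\,dt.$$
The norm bounds follow from Minkowski's inequality, since $n>1+d/2$. Finally, $(1+\lambda/x)^{-n}\gtrsim e^{-\lambda/x}$, so $v_x^\delta(s)\gtrsim x^{-d/2}p^\delta_{1/x}(s,s)\gtrsim1$ by (26). ∎

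## Appendix C. Proofs for Section 3

In this appendix, inner products of complex functions are sesquilinear. Fix cubes $Q\Subset Q'\Subset\mathcal D$ with $e_2\ge c>0$ on $Q'$.

**Lemma C.1.** *Let $\hat u$ be as in Theorem 3.3, and put $\mathcal E=\|\gamma-\hat\gamma\|$. Then $\mathbb E\|\nabla\hat u\|^2_{L_2(Q)}\lesssim\delta^{-2}\mathcal E$.*

*Proof.* We may assume that $\hat u$ has zero spatial mean. Let $\mathcal C$ and $\hat{\mathcal C}$ be the operators with kernels $\varrho$ and $\hat\varrho$. By (5), the Hilbert–Schmidt norm of $\mathcal C-\hat{\mathcal C}$ and the norm $\|F^\circ\|$ are both $O(\mathcal E)$.

For each element $T$ that meets $Q$, choose $0\le\phi_T\in C_c^\infty(\operatorname{int}T)$ with $\int\phi_T=|T|$ and $|\Delta\phi_T|\lesssim\delta^{-2}$. Their sum $\phi$ is supported in $Q'$, and $\Delta\phi$ is orthogonal to $V_\delta$. Since $\hat{\mathcal C}e_2\in V_\delta$,
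$$f(1)\lesssim\lambda_2f(\lambda_2)(e_2,\phi)=-\big((\mathcal C-\hat{\mathcal C})e_2,\Delta\phi\big)\lesssim\delta^{-2}\mathcal E. \tag{28}$$

We next show that the Laplacian of $s\mapsto p_t(s,s)$ is $O(e^{-ct})$ on $Q'$ for all $t>0$. The difference between $p_t$ and the heat kernel of $\mathbb R^d$ solves $2\partial_tG=(\Delta_s+\Delta_y)G$ on $\mathcal D\times\mathcal D$. It is bounded in $L_1$ and tends to zero in distributions as $t\downarrow0$. Its extension by zero to $t\le0$ is therefore a distributional solution, and hence smooth. The heat kernel of $\mathbb R^d$ is constant on the diagonal, so the claim holds for $t\le2$. For $t>2$, apply interior derivative estimates to the solution $p_t-|\mathcal D|^{-1}$, which is uniformly $O(e^{-ct})$ for $t\ge1$.

By (10), it follows that $|(\varrho^\circ,\Delta\phi)|\lesssim f(c)\lesssim f(1)$, where $\varrho^\circ(s)=\varrho(s,s)$. On each element, $\hat\varrho^\circ$ has the constant Laplacian $2\mathbb E|\nabla\hat u|^2$. Therefore
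$$2\mathbb E\|\nabla\hat u\|^2_{L_2(Q)}\le(\hat\varrho^\circ,\Delta\phi)=(\varrho^\circ,\Delta\phi)-(F^\circ,\Delta\phi)\lesssim f(1)+\delta^{-2}\mathcal E,$$
and (28) completes the proof. ∎

*Proof of Theorem 3.3.* Fix a real $\chi\in C_c^\infty(Q)$ with $\|\chi\|=1$. For $\Lambda\ge1$, put
$$\Xi_\Lambda=\{\xi\in\mathbb Z^d:1\le|\xi|\le\Lambda,\ \xi_1\ge|\xi|/2\},\qquad\psi_\xi=\partial_1(\chi e^{i\xi\cdot s}).$$
Integration by parts, Bessel's inequality and Lemma C.1 give
$$\sum_{\xi\in\Xi_\Lambda}(\hat{\mathcal C}\psi_\xi,\psi_\xi)=\sum_{\xi\in\Xi_\Lambda}\mathbb E|(\chi\partial_1\hat u,e^{i\xi\cdot s})|^2\lesssim\delta^{-2}\mathcal E. \tag{29}$$
Each $\psi_\xi$ has mean zero, $\|\psi_\xi\|\asymp|\xi|$ and $\|\nabla\psi_\xi\|\lesssim|\xi|^2$. As $f$ is convex and decreasing, Jensen's inequality yields
$$(\mathcal C\psi_\xi,\psi_\xi)\ge\|\psi_\xi\|^2f\big(\|\nabla\psi_\xi\|^2/\|\psi_\xi\|^2\big)\gtrsim|\xi|^2f(|\xi|^2). \tag{30}$$
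The sum of the right side over $\Xi_\Lambda$ is comparable to $S(\Lambda)=\sum_{1\le2^j\le\Lambda}4^j\sigma_j$.

The operator $\sum_\xi(\cdot,\psi_\xi)\psi_\xi$ has rank $O(\Lambda^d)$, and norm $O(\Lambda^2)$ by Bessel's inequality. Its Hilbert–Schmidt inner product with $\mathcal C-\hat{\mathcal C}$ is thus $O(\Lambda^{2+d/2}\mathcal E)$. Combining this with (29) and (30),
$$S(\Lambda)\lesssim(\delta^{-2}+\Lambda^{2+d/2})\,\mathcal E.$$
The choice $\Lambda=\delta^{-4/(d+4)}$ gives $\mathcal E\gtrsim\delta^2S(\Lambda)$. Since $\sigma_j\asymp_\kappa4^{-j\nu}$, this proves all three lower bounds.

For $\nu\ge1$ they are attained by $\gamma_\delta$, by the upper bound in Theorem 3.2. Now let $d=1$ and $\nu<1$. Choose $k$ with $2^k\asymp\delta^{-4/5}$. By (9), $m_k=\int_{4^k}^\infty x^{1/2-n}\mu(dx)\lesssim_\kappa4^{-k\nu}$. Take the field in $V_\delta$ with covariance
$$\int_0^{4^k}K_x^\delta\,x^{1/2-n}\mu(dx)+m_kK^\delta_{4^k},$$
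with the constant eigenfunction omitted. By Lemma B.4 and (9), replacing each $K^\delta_x$ by $K_x$ changes its variogram by $O_\kappa(\delta^24^{k(1-\nu)})$ in $L_2$.

It remains to compare $K_x$ with $K_{4^k}$ for $x\ge4^k$. For such $x$ we have $\|K_x\|\lesssim2^{-k/2}$. The method of images gives $|v_x(s)-v_\infty|\lesssim e^{-c\sqrt x\operatorname{dist}(s,\partial\mathcal D)}$, with a constant $v_\infty$ independent of $x$. Hence $\|v_x-v_{4^k}\|\lesssim2^{-k/2}$ as well. The total error is $O_\kappa(\delta^24^{k(1-\nu)}+m_k2^{-k/2})=O_\kappa(\delta^{(8\nu+2)/5})$. ∎

*Proof of Theorem 3.2.* By (10),
$$(\gamma-\gamma_\delta)(s,y)=\int_0^\infty\{E_t(s,s)+E_t(y,y)-2E_t(s,y)\}\,\mu^*(dt).$$
Proposition B.3 therefore gives
$$\|\gamma-\gamma_\delta\|\lesssim\int_0^\infty t^{-d/2}e^{-ct}\min\{1,\delta^2/t\}\,\mu^*(dt).$$
By (10), the interval $(4^{-j-1},4^{-j}]$ contributes $O(\min\{1,4^j\delta^2\}\sigma_j)$. The range $t>1$ contributes at most $\delta^2f(c)\lesssim\delta^2\sigma_0$. This proves the upper bound.

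For the lower bound, apply (29) to the FEM field. For this field, $(\hat{\mathcal C}\psi,\psi)=(f(L_\delta)J\psi,J\psi)_\delta$ whenever $\psi$ has mean zero. The identity
$$(J\psi-\Pi\psi,w)_\delta=(\psi-\Pi\psi,w)-\mathfrak e(\Pi\psi,w),\qquad w\in V_\delta,$$
together with (11) and the inverse inequality, shows that $\|J\psi-\Pi\psi\|\lesssim\delta\|\nabla\psi\|$. Hence $\|J\psi-\psi\|\lesssim\delta\|\nabla\psi\|$ and $\|\nabla J\psi\|\lesssim\|\nabla\psi\|$.

For $\xi\in\Xi_{c/\delta}$ with $c$ small, we thus have $\|J\psi_\xi\|_\delta\asymp|\xi|$. Jensen's inequality, as in (30), gives $(\hat{\mathcal C}\psi_\xi,\psi_\xi)\gtrsim|\xi|^2f(|\xi|^2)$. Now (29) yields $\mathcal E\gtrsim\delta^2S(c/\delta)$. If $\kappa\delta\le1$, then $\sigma_j\asymp4^{-j\nu}$ for $2^j\ge c/(2\delta)$, uniformly in $\kappa$. Therefore $\delta^2S(c/\delta)\asymp\gamma_*(\delta)$.

Finally, on the nonzero spectrum of $L_\delta$, the two rational approximations change $f(\lambda)$ by at most
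$$C_\kappa\lambda^{-\alpha-\beta}\big(\eta\lambda^{\{\alpha\}}+\tilde\eta\lambda^{\{\beta\}}+\eta\tilde\eta\lambda^{\{\alpha\}+\{\beta\}}\big).$$
Multiply by $\{e_{j,\delta}(s)-e_{j,\delta}(y)\}^2$ and sum over dyadic blocks of $[c,C\delta^{-2}]$ using (25). This gives (6). ∎

## Appendix D. Proofs for Section 4

*Proof of Theorem 4.3.* Let $\mu_q$ equal $\mu$ on $(4^q,\infty)$ and have masses $c_i$ at the nodes $x_i$. Define $f_q$ by (3) with $\mu_q$ in place of $\mu$. The field with covariance operator $f_q(L)$ on the functions of mean zero has variogram
$$\gamma_q(s,y)=\int_0^\infty\{v_x(s)+v_x(y)-2K_x(s,y)\}\,x^{d/2-n}\mu_q(dx).$$

*Step 1: quadrature.* Let $\lambda\ge\lambda_2$, and recall that $\lambda_2\ge\pi^2$ (Payne and Weinberger, 1960). The Bernstein ellipse of $I_j$ with parameter $2$ lies in $\operatorname{Re}x\ge\frac5{32}4^j$ if $j\ge1$, and in $\operatorname{Re}x\ge-\frac18$ if $j=0$. Inside it, $x\mapsto(x+\lambda)^{-n}$ is analytic and bounded by $A=C(4^j+\lambda)^{-n}$. It is therefore within $4A\cdot4^{-q}$ on $I_j$ of a polynomial of degree $2q-1$ (Trefethen, 2013, Theorem 8.2).

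The Gauss rule has positive weights and integrates this polynomial exactly. Its error is thus $O(4^{-q}\int_{I_j}(x+\lambda)^{-n}\mu(dx))$. Summing over $j$ gives $|f_q(\lambda)-f(\lambda)|\lesssim\delta^2f(\lambda)$, and so
$$|\gamma-\gamma_q|\lesssim\delta^2\gamma\lesssim\delta^2\gamma_*(1)\le(\delta/\bar h)^2\gamma_*(\bar h).$$

We now compare $\gamma_q$ and $\hat\gamma_\delta$ term by term. We use that $\|B(s)+B(y)\|_{(h)}\lesssim\|B\|$ for every $B\in L_2(\mathcal D)$. We also use that, by (9), $\mu_q(I_0)\lesssim\sigma_0$ and $\int_{I_j}x^{d/2-n}\mu_q(dx)\lesssim\sigma_j$ for $j\ge1$.

*Step 2: resolved scales.* By Lemma B.4, the nodes in $I_0$ contribute $O(\delta^2\sigma_0)$.

For a node $x\in I_j$ with $1\le j\le q$, put $g_x=(\tilde v_x/v_x^\delta)^{1/2}$ and $D_x=|\tilde v_x-v_x|$. Lemma B.4 gives $g_x\lesssim1$ and $|g_x-1|\le|g_x^2-1|\lesssim D_x+B_x$. The variogram of $g_xZ_x$ is
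$$\tilde v_x(s)+\tilde v_x(y)-2g_x(s)g_x(y)K_x^\delta(s,y).$$
It differs from $v_x(s)+v_x(y)-2K_x(s,y)$ by at most
$$D_x(s)+D_x(y)+C\pi_x(s,y)\{(B_x+D_x)(s)+(B_x+D_x)(y)\}.$$
The effect of normalization is that $B_x$ occurs here only together with the decaying factor $\pi_x$. In $\|\cdot\|_{(h)}$, the nodes in $I_j$ therefore contribute at most a constant times
$$\sigma_j\delta^2\{1+4^j(1+2^jh)^{-2}\}\lesssim\sigma_j\delta^2\min\{4^j,\bar h^{-2}\}=(\delta/\bar h)^2\min\{1,4^j\bar h^2\}\,\sigma_j,$$
where we used $4^j\le\delta^{-2}$.

*Step 3: unresolved scales.* Put $\bar\sigma=\sum_{j>q}\sigma_j$. The last term of $\hat u_\delta$ has variance $\tilde V\lesssim\bar\sigma$. By admissibility, $\tilde V$ differs in $L_2$ by $O(\delta^2\bar\sigma)$ from the diagonal of $\int_{4^q}^\infty K_x\,x^{d/2-n}\mu(dx)$. By Lemma B.4, this kernel and the covariance of the last term are both $O(\bar\sigma(1+|s-y|/\delta)^{-2})$. The contribution is thus $O((\delta/\bar h)^2\bar\sigma)$. Since $4^j\bar h^2\ge1$ for $j>q$, adding the three steps proves (7).

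For (8), sum over the dyadic lags $h=2^{-k}$, $k\ge0$:
$$\|\gamma-\hat\gamma_\delta\|^2=\sum_hh^d\|\gamma-\hat\gamma_\delta\|_{(h)}^2\lesssim\delta^d\gamma_*(\delta)^2+\delta^4\sum_{h\ge\delta}h^{d-4}\gamma_*(h)^2.$$
By (4), the right side is $O_\kappa(\delta^4)$ if $\nu\ge1$. If $\nu<1$, it is $O_\kappa(\delta^{2r_0}+\delta^4\sum_{h\ge\delta}h^{2r_0-4})$, because $r_0=2\nu+d/2$. This gives the three cases. ∎

*Proof of Proposition 4.1.* The idea is that small scales see only a tangent cone of $\mathcal D$, and can therefore be magnified.

*Step 1: geometry.* We claim that there are $c_0,C_0>0$ with the following property. For $s_0\in\mathcal D$ and $R\le c_0$, there is a ball $B(z,R')\supset B(s_0,2R)$ with $z\in\overline{\mathcal D}$ and $R'\le C_0R$, such that every facet hyperplane meeting this ball contains $z$.

For any set of facets, the sum of the distances to their hyperplanes is a nonnegative affine function on $\overline{\mathcal D}$. It is either bounded below by a positive constant, or dominates a multiple of the distance to its zero set in $\overline{\mathcal D}$. To see this, write points as convex combinations of vertices.

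Start from $B(s_0,2R)$. If the current ball fails the condition, apply this observation to all the hyperplanes that meet it. For small $c_0$, we can move the center to a common point of these hyperplanes in $\overline{\mathcal D}$, at a distance of at most a constant times the radius. Enlarge the radius by that distance. Each such step increases the number of hyperplanes through the center, so the process ends after a bounded number of steps. This proves the claim.

In $B(z,R')$, the domain coincides with $z+\mathcal K$, where $\mathcal K$ is its tangent cone at $z$. There are finitely many such cones. Fix $c_1\in(0,1]$ and, for each cone, a point $z_{\mathcal K}$ such that $\mathcal D$ coincides with $z_{\mathcal K}+\mathcal K$ in $B(z_{\mathcal K},c_1)$.

*Step 2: definition.* Put $\Lambda=8\log(1/\delta)$. Given $x\ge1$, let $R$ be the power of two in $[\Lambda x^{-1/2},2\Lambda x^{-1/2})$. If $R>c_0$, take $\tilde v_x=v_x^{\delta'}$. Then $x\lesssim\Lambda^2$, and Lemma B.4 gives the required bounds.

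Otherwise, partition $\mathcal D$ by a cubic grid into $O(R^{-d})$ cells $P$ of diameter at most $R$. For each $P$, apply Step 1 to a point $s_0\in P$ and set
$$\Phi(s)=z_{\mathcal K}+\frac{c_1}{R'}(s-z),\qquad x'=x(R'/c_1)^2\asymp\Lambda^2,\qquad\tilde v_x(s)=v_{x'}^{\delta'}(\Phi(s)),\quad s\in P.$$
The cells and maps depend on $x$ only through $R$, so the family is measurable. Lemma B.4 gives $\tilde v_x\asymp1$, and a change of variables gives
$$\sum_P\int_P|v_{x'}^{\delta'}-v_{x'}|^2(\Phi(s))\,ds\lesssim R^{-d}R^d(\Lambda^2\delta'^2)^2\lesssim\delta^4.$$

*Step 3: locality.* It remains to show that $|v_x(s)-v_{x'}(\Phi(s))|\lesssim\delta^2$ for $s\in P$. By scaling, $v_{x'}(\Phi(s))$ is the value of $v_x(s)$ for the domain $\Phi^{-1}(\mathcal D)$. This domain coincides with $\mathcal D$ in $B(s,R)$. We use the finite propagation argument of Cheeger et al. (1982).

There is a polynomial $P_n$ with
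$$(1+\xi^2)^{-n}=\int_0^\infty\cos(\theta\xi)P_n(\theta)e^{-\theta}\,d\theta.$$
Split this as $g_1(\xi)+g_2(\xi)$ by a smooth cutoff, so that $g_1$ involves only $\theta\le\Lambda/2+1$ and $g_2$ only $\theta\ge\Lambda/2$. Neumann waves travel at speed at most one, and $(\Lambda/2+1)x^{-1/2}<R$. Hence the kernel of $g_1(\sqrt{L/x})$ at $(s,s)$ is the same for both domains.

Integration by parts gives $|g_2(\xi)|\lesssim e^{-\Lambda/4}(1+\xi^2)^{-n}$. By the eigenfunction expansions in the two domains,
$$|v_x(s)-v_{x'}(\Phi(s))|\lesssim e^{-\Lambda/4}\{v_x(s)+v_{x'}(\Phi(s))\}\lesssim\delta^2.\qquad∎$$
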